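# How Many Posterior Samples Does Delayed Feedback Require? A Sharp Threshold for Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling is widely believed to tolerate delayed feedback better than upper confidence bound (UCB) methods. In linear MDPs, the Delayed-PSVI algorithm of Kuang et al. explores with the truncated maximum of $M$ posterior samples. We ask how many samples it needs, and find that the delay sets the answer. We first show that $M=\lceil\log_2(HK^{1/3})\rceil$ samples give regret $\widetilde O(\sqrt{d^3H^3T}+dH^2\mathbb E[\tau])$ over $K$ episodes, for every delay distribution with finite mean. We then show that the constant $1/3$ is sharp: once the delay exceeds roughly $4^M$, the algorithm can lose $\Omega(2^{-M})$ in every episode. For two-step problems of polylogarithmic dimension, we determine the worst-case regret exponent, which jumps at $M=\frac12\log_2\tau$. In particular, a polylogarithmic delay can turn $\widetilde O(\sqrt K)$ regret into $K/\mathrm{polylog}(K)$ regret. The upper and lower bounds extend to the Langevin version of the algorithm.

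## 1 Introduction

In many applications of reinforcement learning (RL), the record of an episode reaches the learner long after the episode ends. Posterior sampling (PS) is attractive here because it keeps varying its decisions while it waits [8, 20]. Kuang, Yin, Wang, Wang and Ma [15] introduced this approach to linear MDPs with delayed trajectories. Their algorithm, Delayed-PSVI, draws $M$ Gaussian samples of the $Q$-function, takes the pointwise maximum, and truncates it at the largest possible return.

Their analysis takes $M\approx44\log_2(4HK/\delta)$, while their experiments take $M=2$. The sample count thus looks like a device of the proof, unrelated to the delay. We ask:

> *How many samples does the algorithm need, and does the answer depend on the delay?*

It does, for the following reason. At an unexplored state-action pair, all $M$ samples are too low with probability about $2^{-M}$. Truncation removes the overestimates that would offset these errors. An action leading to many unexplored states can therefore look worse than it is by about $2^{-M}$, in nearly every episode. Only the action's own posterior noise can compensate, and after $n$ observations this noise has order $n^{-1/2}$. A delay $\tau$ allows the action to be played $\tau$ times before the learner reacts to anything. The critical point is $2^{-M}=\tau^{-1/2}$.

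Our contributions are the following.

- We bound the regret for every $M$, and show that the cost $K2^{-M}$ of using few samples disappears when $4^M$ exceeds the rest of the bound (Theorem 1). Hence $\frac13\log_2K+\log_2H$ samples suffice for all delays. We also reduce the delay term of [15] by a factor of $d$ and remove its sub-exponential assumption.
- We prove a matching lower bound (Theorem 2). With $(\frac13-\varepsilon)\log_2K$ samples, no choice of the noise scale keeps the delay penalty additive (Corollary 2). Without delay, $(\frac14+o(1))\log_2K$ samples suffice when $dH=K^{o(1)}$, so delay strictly raises the requirement.
- We show that the regret exponent is discontinuous in the number of samples (Corollary 3), and that PS can be far more sensitive to delay than UCB.

| Result | Samples $M$ | Delays | Regret |
|---|---|---|---|
| LSVI-PHE [11] | $\Theta(d\log(1/\delta))$ | none | $\widetilde O(\sqrt{d^3H^3T})$ |
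| Batched UCB [21] | – | sub-exponential | $\widetilde O(\sqrt{d^3H^3T}+dH^2\mathbb E[\tau])$ |
| Delayed-PSVI [15] | $\approx44\log_2(4HK/\delta)$ | sub-exponential | $\widetilde O(\sqrt{d^3H^3T}+d^2H^2\mathbb E[\tau])$ |
| **Corollary 1** | $\lceil\log_2(HK^{1/3})\rceil$ | finite mean | $\widetilde O(\sqrt{d^3H^3T}+dH^2\mathbb E[\tau])$ |
| **Theorem 2** | any | constant, $\tau=\widetilde\Omega((1+\nu^2)4^M)$ | $\ge K2^{-M}/16$ |

*Table 1: Guarantees in linear MDPs, as stated in each work. Here $T=HK$ and $\nu$ is the noise scale.*

### 1.1 Related Work

**Delayed feedback.** Additive delay penalties are known for Thompson sampling in multi-armed bandits [20], for linear bandits [10, 18], and for linear MDPs [15, 21]. Our delay term matches that of [21], which uses a low-switching UCB algorithm. We obtain it by counting determinant doublings, as in [1, 7].

**Posterior sampling.** Maximizing over several samples is used in tabular MDPs [5, 19] and linear MDPs [11, 12, 15]. Single-sample analyses avoid or modify truncation [3, 17, 22]. Ensemble size has also been studied in bandits when the noise is frozen across rounds [13]. We know of no earlier lower bound on $M$ for Delayed-PSVI, and no earlier link between $M$ and the delay.

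The proof of Lemma B.5 in [15] treats one sample as optimistic at all state-action pairs simultaneously with probability $1/64$. That calculation is valid for one pair at a time. With $d$ one-hot features and no data, the simultaneous probability at the last step is at most $2^{-d}$. We do not use that lemma.

**Proof ideas.** Converting constant-probability optimism into a regret bound follows [2, 4, 17]. Using the regret so far to establish optimism in the next episode appears in the tabular analysis of [6]. The new step is Lemma A.4, which makes such an induction work for truncated samples without compounding errors over the horizon.

## 2 Preliminaries

We consider an episodic MDP with horizon $H$, finitely many actions, and rewards in $[0,1]$.

**Definition 1 (Linear MDPs [14]).** There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, unknown vectors $\theta_h$, and unknown vectors of signed measures $\mu_h$ such that
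$$\mathbb P_h(\cdot|s,a)=\phi(s,a)^\top\mu_h(\cdot),\qquad r_h(s,a)=\phi(s,a)^\top\theta_h .$$
Moreover, $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for bounded $f$.

Write $V_h^\pi$ and $V_h^*$ for the value functions, and fix a deterministic optimal policy $\pi^*$. The initial state $s_1^k$ may depend on the past, but not on the samples drawn in episode $k$. The regret is
$$R(T)=\sum_{k=1}^KR_k,\qquad R_k=V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k).$$
The symbol $\lesssim$ hides absolute constants only.

### 2.1 Delayed Feedback Model

**Assumption 1.** The delays $\tau_k$ are i.i.d. nonnegative integers with finite mean $\mathbb E[\tau]$, independent of the randomness of the transitions and the algorithm. In episode $k$, the learner can use the trajectories indexed by $\mathcal O_k=\{i:i+\tau_i\le k-1\}$.

**Algorithm 1: Delayed-PSVI** with parameters $M$ and $\nu$. Write $\phi_h^i=\phi(s_h^i,a_h^i)$. In episode $k$, set $\widetilde V^k_{H+1}=0$, perform the following for $h=H,\dots,1$, and then execute $\pi^k$.

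1. Set $\Omega_h^k=I+\sum_{i\in\mathcal O_k}\phi_h^i(\phi_h^i)^\top$ and $\widehat w_h^k=(\Omega_h^k)^{-1}\sum_{i\in\mathcal O_k}\phi_h^i\big(r_h^i+\widetilde V^k_{h+1}(s^i_{h+1})\big)$.
2. Draw independent $g_h^{k,m}\sim\mathcal N(0,I_d)$ for $m\in[M]$, and set $\xi_h^{k,m}=\nu(\Omega_h^k)^{-1/2}g_h^{k,m}$.
3. Set $\widetilde Q_h^k=\max_m\phi^\top(\widehat w_h^k+\xi_h^{k,m})$.
4. Let $\bar Q_h^k$ be $\widetilde Q_h^k$ clipped to $[0,H-h+1]$, and set $\widetilde V_h^k(s)=\max_a\bar Q_h^k(s,a)$.
5. Choose $\pi_h^k(s)\in\arg\max_a\min\{\widetilde Q_h^k(s,a),H-h+1\}$.

**Remark 1.** This is the algorithm of [15] with $\lambda=\sigma^2=1$ and one addition. As in [11], values are floored at zero, which keeps the regression targets bounded. Our upper bounds allow any tie-breaking in Line 5. Our lower bounds break ties by the untruncated value, so that the policy is greedy for $\widetilde Q_h^k$. They hold for Algorithm 1 with or without the floor.

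## 3 Delayed Posterior Sampling with Few Samples

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$. Set
$$\iota=\ln(16dHKM/\delta),\qquad\beta=c_0H\sqrt{dM\iota},\qquad\nu=2M\beta,\tag{1}$$
and define the target regret
$$\mathcal R=\sqrt{d^3H^3T\,M^3\iota^3}+dH^2\iota\,(\mathbb E[\tau]+\iota).$$

**Theorem 1.** *There are absolute constants $c,c'$ such that the following holds. Under Assumption 1, run Algorithm 1 with any $M\ge1$ and with $\nu$ as in (1). With probability at least $1-\delta$:*

*(a) $R(T)\le c\,(\mathcal R+H^2K2^{-M})$.*

*(b) If $4^M\ge c'H\mathcal R$, then $R(T)\le c\,\mathcal R$.*

*(c) If $H=2$ and $4^M\ge c'(d^3M^3\iota^3+d\iota\,\mathbb E[\tau])$, then $R(T)\le c\,\mathcal R$.*

**On the number of samples.** Part (a) alone would ask for $\frac12\log_2K$ samples. However, the extra term in (a) is harmless when $\mathcal R$ is large, and part (b) removes it when $\mathcal R$ is small. Together they give a sample count that depends on neither $d$, $\delta$, nor the delay.

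**Corollary 1.** *Let $K\ge2$ and $M=\lceil\log_2(HK^{1/3})\rceil$. Under the setting of Theorem 1, with probability at least $1-\delta$,*
$$R(T)=\widetilde O\big(\sqrt{d^3H^3T}+dH^2\mathbb E[\tau]\big).$$

*Proof.* If (b) does not apply, then $8^M\ge H^3K$ gives $H^2K2^{-M}\le4^M/H<c'\mathcal R$. Now apply (a). ∎

### 3.1 Sketch of the analysis

Let $D_h=(V_h^*-\widetilde V_h^k)^+$ be the pessimism at step $h$. We show that it is usually confined to states where all $M$ samples of that same step are low. Each state has this property with probability about $2^{-M}$.

Even at such states, $D_h$ is bounded by the loss and uncertainty of any past policy, because the planner could imitate that policy. On the observed data, its Bellman backup therefore has norm about $2^{-M}\sqrt{\text{past regret}}$. When this is small, the noise at step $h-1$ absorbs the backup, and the pessimism does not propagate. Low regret thus implies optimism, and optimism implies low regret. Appendix A closes this induction.

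## 4 Lower Bounds under Delayed Feedback

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $K,H\ge2$, $M\ge1$, $\nu>0$ and $d\ge C\ln^9K$. Suppose every delay equals an integer $\tau$ with*
$$C(1+\nu^2)\,4^M\ln^2K\le\tau\le K.$$
*Then there is a $d$-dimensional linear MDP, with a fixed initial state and $O(\ln^2K)$ actions, on which Algorithm 1 satisfies*
$$R(T)\ge K2^{-M}/16$$
*with probability at least $1-1/K$.*

**On the construction.** The optimal first action leads to a random state, where noisy decoys mask the rewarding action. The learner takes this route many times while it waits. As the feedback comes in, a slightly worse route holds its attention. By then the first action has almost no posterior noise, and the rewarding action has never been tried. About a $2^{-M}$ fraction of the successor states is pessimistic in every later episode, so the learner never returns.

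The next result shows that Corollary 1 is sharp, however $\nu$ is tuned.

**Corollary 2 (The constant $1/3$).** *Let $K$ be sufficiently large, $H\ge2$, $d\ge C\ln^9K$ and $2^M\le K^{1/3}$. For every $\nu>0$, there are a constant delay $\tau$ and a $d$-dimensional linear MDP such that, with probability at least $1-1/K$,*
$$R(T)\gtrsim\frac{K^{1/3}2^{-M}}{\ln^2K}\,(\sqrt K+\tau).$$

**Corollary 3 (Phase transition).** *Fix $H\ge2$, $x>0$ and $y\in[0,1)$. Let $M=\lceil x\log_2K\rceil$, let all delays equal $\lceil K^y\rceil$, and let $C\ln^9K\le d\le K^{o(1)}$. Use (1) with $\delta=1/K$. The worst-case expected regret of Algorithm 1 is $K^{\rho+o(1)}$, where*
$$\rho=\begin{cases}\max\{y,\,1-x\}&\text{if }2x<y,\\ \max\{y,\,1/2\}&\text{if }2x>y,\text{ and either }H=2\text{ or }x>1/4.\end{cases}$$

**On the sensitivity to delay.** Take $H=2$ and $d=\lceil C\ln^9K\rceil$. Without delay, Theorem 1(c) gives $\widetilde O(\sqrt K)$ regret on every instance with $M=O(\log\log K)$ samples. By Theorem 2, a polylogarithmic delay raises the regret of the same algorithm to $K/\mathrm{polylog}(K)$. The same delay adds only $\mathrm{polylog}(K)$ to the UCB bound of [21].

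## 5 Extension to Langevin Dynamics

Delayed-LPSVI [15] replaces each Gaussian sample by an independent run of
$$w_t=w_{t-1}-2\eta\,\Omega_h^k(w_{t-1}-\widehat w_h^k)+\sqrt{2\eta\gamma}\,\epsilon_t,\qquad w_0=0,\quad\epsilon_t\sim\mathcal N(0,I_d).$$
The drift is a gradient step on the regularized least-squares loss. We keep Lines 4 and 5 of Algorithm 1.

**Theorem 3.** *Take $\eta=1/(4\lambda_{\max}(\Omega_h^k))$, $\gamma=4\nu^2$, and $N=\lceil2\kappa\ln(2H\sqrt K)\rceil$ iterations, where $\kappa$ is the condition number of $\Omega_h^k$. Then Theorem 1 and Corollary 1 hold for Delayed-LPSVI. Theorem 2 holds for every $\nu\ge\sqrt d$.*

## 6 Conclusion

To keep the delay penalty additive without knowing the delay, Delayed-PSVI needs $(\frac13+o(1))\log_2K$ samples at fixed horizon, and this many suffice. With fewer, the delay can cause a loss that persists to the last episode.

We leave open the regret exponent for $H\ge3$ when $y<2x\le1/2$. Our lower bound is asymptotic and uses rewards at the top of the allowed range. It does not cover other truncation levels or tie-breaking rules.

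---

# Appendices

## A Regret Analysis for Delayed-PSVI

Let $\mathcal F_k$ be generated by all the delays, everything that happens before episode $k$, and $s_1^k$. Let $\mathcal F_k^+$ also include the samples and the policy of episode $k$. Put $q=3\cdot2^{-M}$ and $\bar\beta=\beta+6\nu\sqrt{d\iota}$. Define the widths
$$u_h^k=\|\phi\|_{(\Omega_h^k)^{-1}},\qquad b_h^k=\min\{H,\bar\beta u_h^k\},\qquad W_h^{k,\pi}(s)=\mathbb E_\pi\Big[\sum_{j\ge h}b_j^k(s_j,a_j)\,\Big|\,s_h=s\Big].$$
Let $S_k=\sum_hb_h^k(s_h^k,a_h^k)$ and $W_k=W_1^{k,\pi^k}(s_1^k)=\mathbb E[S_k|\mathcal F_k^+]$. Finally, define
$$D_h^k=(V_h^*-\widetilde V_h^k)^+,\qquad Z_h^k=\min\{H,\;V_h^*-V_h^{\pi^k}+W_h^{k,\pi^k}\},$$
$$z_h^k=(\mathbb P_hZ_{h+1}^k)(s_h^k,a_h^k),\qquad\Gamma_k=\sum_{i<k}\sum_{h<H}(z_h^i)^2.$$
The quantity $\Gamma_k$ is $\mathcal F_k$-measurable and nondecreasing in $k$.

Let $\mathcal N_k$ be the event that $\|g_h^{k,m}\|\le3\sqrt{d\iota}$ for all $h,m$. By Lemma D.3, $\Pr(\mathcal N_k^c|\mathcal F_k)\le\delta/(16K)$. The events $\mathcal E_k\in\mathcal F_k$ are defined in Lemma A.1.

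*Proof of Theorem 1.*

**Step 1: the good event.** The difference $V_h^*-V_h^\pi$ is the expected sum, under $\pi$, of the nonnegative gaps $V_j^*-Q_j^*$ over $j\ge h$. Hence
$$\mathbb E[z_h^k|\mathcal F_k^+]\le R_k+W_k.\tag{2}$$

We intersect all the events $\mathcal E_k$ and $\mathcal N_k$, the event of Lemma A.3, and six applications of Lemma D.2. The total failure probability is at most $9\delta/16$.

Four applications are to $S_k$ and $S_k^2$, under both filtrations. With Lemma A.3 and Jensen's inequality, they give
$$\sum_k\big(\mathbb E[S_k|\mathcal F_k]+W_k\big)\lesssim\mathcal R,\tag{3}$$
$$\sum_k\big(\mathbb E[S_k|\mathcal F_k]^2+W_k^2\big)\lesssim\mathcal R':=d^3M^3\iota^3+d\iota\,\mathbb E[\tau]\qquad\text{if }H=2.\tag{4}$$
The fifth is to $\sum_{h<H}(z_h^k)^2$. Since $0\le z_h^k\le H$, (2) gives, for all $n\le K$,
$$\Gamma_{n+1}\le2H^2\sum_{k\le n}(R_k+W_k)+2H^3\iota.\tag{5}$$
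The sixth is to $D_1^k(s_1^k)\mathbf 1_{\mathcal E_k\cap\mathcal N_k}$. With Lemma A.4(i), it gives
$$\sum_kD_1^k(s_1^k)\le2H^2Kq+2H\iota.\tag{6}$$

**Step 2: part (a).** Lemma A.2 gives $R_k\le D_1^k(s_1^k)+W_k$. Sum over $k$ and use (3) and (6).

**Step 3: from optimism to regret.** Call episode $k$ *regular* if $\mathcal E_k$ holds and $q(1+\sqrt{\Gamma_k/H})\le7/16$. This property is $\mathcal F_k$-measurable, as is
$$\chi_k=\min_\pi\big(V_1^*-V_1^\pi+W_1^{k,\pi}\big)(s_1^k).$$

Suppose $k$ is regular. By Lemma A.4(ii), with conditional probability at least $1/2$, the event $\mathcal N_k$ holds and $D_1^k(s_1^k)=0$. In that case $R_k\le W_k$, and taking $\pi=\pi^k$ gives $\chi_k\le2W_k$. Therefore $\chi_k\le4\mathbb E[S_k|\mathcal F_k]$.

Lemma A.2 also gives $D_1^k(s_1^k)\le\chi_k$ whenever $\mathcal N_k$ holds. So, on the good event, every regular episode satisfies
$$R_k\le4\mathbb E[S_k|\mathcal F_k]+W_k.\tag{7}$$

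**Step 4: every episode is regular.** We use induction, starting from $\Gamma_1=0$. Suppose episodes $1,\dots,n$ are regular.

For (b), inequalities (3), (5) and (7) give $\Gamma_{n+1}\lesssim H^2\mathcal R$. The implied constant does not depend on $n$ or $c'$. If $4^M\ge c'H\mathcal R$ with $c'$ large enough, episode $n+1$ is regular.

For (c), only $h=1$ contributes to $\Gamma_{n+1}$, and $z_1^k$ is $\mathcal F_k^+$-measurable. Thus (2) and (7) give $z_1^k\le4\mathbb E[S_k|\mathcal F_k]+2W_k$ for $k\le n$. By (4), $\Gamma_{n+1}\lesssim\mathcal R'$. If $4^M\ge c'\mathcal R'$, episode $n+1$ is regular.

In either case (7) holds for all $k$, and (3) completes the proof. ∎

### A.1 Proofs of Concentration

**Lemma A.1.** *There are events $\mathcal E_k\in\mathcal F_k$ with $\Pr(\bigcap_k\mathcal E_k)\ge1-\delta/16$ such that, on $\mathcal E_k\cap\mathcal N_k$, for all $h,s,a$,*
$$\big|\phi^\top\widehat w_h^k-r_h-\mathbb P_h\widetilde V_{h+1}^k\big|\le(\beta-1)\,u_h^k.$$

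*Proof.* Let $\varrho=HK+6\nu\sqrt{d\iota}$. Let $\mathcal V_h$ consist of the functions $\max_{a,m}\phi(\cdot,a)^\top w^m$ clipped to $[0,H-h+1]$, where each $\|w^m\|\le\varrho$. The targets lie in $[0,H]$, so $\|\widehat w_h^k\|\le HK$. Thus $\widetilde V_h^k\in\mathcal V_h$ on $\mathcal N_k$. The class has a $1/K$-net in supremum norm with log-cardinality at most $dM\ln(1+2\varrho K)$.

For $V\in\mathcal V_{h+1}$, let $\widehat w(V)$ be the estimate in Line 1 with $V$ in place of $\widetilde V^k_{h+1}$. Put $w(V)=\theta_h+\int V\,d\mu_h$ and $\varepsilon_i(V)=V(s_{h+1}^i)-\mathbb P_hV(s_h^i,a_h^i)$. Then
$$\|\widehat w(V)-w(V)\|_{\Omega_h^k}\le\Big\|\sum_{i\in\mathcal O_k}\phi_h^i\varepsilon_i(V)\Big\|_{(\Omega_h^k)^{-1}}+2H\sqrt d.$$

Given the delays, $\mathcal O_k$ is deterministic. Apply Lemma D.1 to each $k$, each $h$, and each element of the net. Passing from the net to the class changes the right side by at most $2$. With probability $1-\delta/16$, the right side is therefore uniformly $\lesssim H\sqrt{dM(\iota+\ln c_0)}$. This is at most $\beta-1$ for large $c_0$.

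Define $\mathcal E_k$ as the event that the left side is at most $\beta-1$ for all $h$ and $V$. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma A.2.** *On $\mathcal E_k\cap\mathcal N_k$, for every policy $\pi$ and step $h$,*
$$V_h^\pi-W_h^{k,\pi}\le\widetilde V_h^k\le V_h^{\pi^k}+W_h^{k,\pi^k}.$$
*Moreover, $D_h^k\le Z_h^i$ pointwise for every $i<k$.*

*Proof.* We have $|\phi^\top\xi_h^{k,m}|\le6\nu\sqrt{d\iota}\,u_h^k$, and $r_h+\mathbb P_h\widetilde V^k_{h+1}$ lies in the clipping interval. Lemma A.1 therefore gives $|\bar Q_h^k-r_h-\mathbb P_h\widetilde V_{h+1}^k|\le b_h^k$.

Also, $\widetilde V_h^k(s)\ge\bar Q_h^k(s,a)$ for all $a$, with equality at $a=\pi_h^k(s)$. Backward induction proves both inequalities. For the last claim, take $\pi=\pi^i$ and use $b^k\le b^i$ and $D_h^k\le H$. ∎

### A.2 Bounding the Delayed Widths

**Lemma A.3.** *With probability at least $1-\delta/16$, we have $\sum_kS_k\lesssim\mathcal R$ and, if $H=2$, also $\sum_kS_k^2\lesssim\mathcal R'$.*

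*Proof.* Let $U=\max_{t\le K}|\{k:k\le t\le k+\tau_k\}|$. Each count is a sum of independent indicators with total mean at most $1+\mathbb E[\tau]$. By Lemma D.2 and a union bound, $U\le2(1+\mathbb E[\tau]+\iota)$ with the stated probability.

Fix $h$, and order the $K$ episodes by arrival time $k+\tau_k$. Each $\mathcal O_k$ is an initial segment that excludes $k$. Let $\Sigma^k$ be $I$ plus the Gram matrix of the episodes preceding $k$ in this order. Then $\Sigma^k\succeq\Omega_h^k$.

If $\det\Sigma^k\le2\det\Omega_h^k$, then $\Sigma^k\preceq2\Omega_h^k$. By Lemma D.1, the sum of $u_h^k(s_h^k,a_h^k)^2$ over these episodes is at most $4d\ln(1+K)$.

For any other $k$, some integer $j\in[1,d\log_2(1+K)]$ satisfies $\det\Omega_h^k<2^j\le\det\Sigma^k$. Let $t_j$ be the time of the arrival that first brings the determinant to at least $2^j$. Then $k\le\min\{t_j,K\}\le k+\tau_k$. So each $j$ accounts for at most $U$ episodes.

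Summing over $h$ and using the Cauchy–Schwarz inequality,
$$\sum_kS_k\lesssim H\bar\beta\sqrt{dK\iota}+H^2Ud\iota,\qquad\sum_kS_k^2\lesssim H^2\bar\beta^2d\iota+H^4Ud\iota.$$
Finally, substitute $\bar\beta\lesssim HdM^{3/2}\iota$. ∎

### A.3 Proof of Optimism

**Lemma A.4.** *On $\mathcal E_k$:*

*(i) $\mathbb E[D_1^k(s_1^k)\mathbf 1_{\mathcal N_k}\,|\,\mathcal F_k]\le H^2q$.*

*(ii) $\Pr\big(\mathcal N_k\cap\{D_1^k(s_1^k)>0\}\,\big|\,\mathcal F_k\big)\le q\big(1+\sqrt{\Gamma_k/H}\big)$.*

*Proof.* Condition on $\mathcal F_k$ and drop the superscript $k$. Define the random set
$$F_h=\big\{s:\ \max_m\phi(s,\pi_h^*(s))^\top\xi_h^m<2\beta\,u_h(s,\pi_h^*(s))\big\}.$$
Let $\Phi$ be the standard normal distribution function. Since $2\beta/\nu=1/M$, every fixed state satisfies
$$\Pr(s\in F_h)\le\Phi(1/M)^M\le2^{-M}\big(1+\sqrt{2/\pi}/M\big)^M\le q.$$
On $\mathcal N_k$, for $s\notin F_h$ and $a=\pi_h^*(s)$, Lemma A.1 gives
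$$\widetilde Q_h(s,a)\ge V_h^*(s)-\mathbb P_hD_{h+1}(s,a)+\beta u_h(s,a).\tag{8}$$

**Part (i).** Since $V_h^*$ lies in the clipping interval, (8) implies
$$D_h(s)\le\mathbb P_hD_{h+1}(s,\pi_h^*(s))+H\mathbf 1_{F_h}(s).$$
Unroll this along $\pi^*$ and take expectations. The state distributions of $\pi^*$ do not depend on the samples, so each step contributes at most $Hq$.

**Part (ii).** For $h<H$, define
$$Y_h=\sum_{i\in\mathcal O_k}u_h(s_h^i,a_h^i)\;\mathbb P_h\big(\mathbf 1_{F_{h+1}}Z_{h+1}^i\big)(s_h^i,a_h^i).$$
Only the sets $F_{h+1}$ are random here. Since $\sum_{i\in\mathcal O_k}u_h(s_h^i,a_h^i)^2\le d$,
$$\mathbb E\sum_{h<H}Y_h\le q\sum_{h<H}\sum_{i\in\mathcal O_k}u_h(s_h^i,a_h^i)\,z_h^i\le q\sqrt{dH\Gamma_k}.$$
We have $\beta\ge2H\sqrt d$. By Markov's inequality, all $Y_h$ are at most $\beta/2$ except with probability $q\sqrt{\Gamma_k/H}$.

Suppose that they are, and that $\mathcal N_k$ holds. We claim that $D_h$ vanishes outside $F_h$ for every $h$. For $h=H$, this follows from (8).

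Assume the claim at step $h+1$, and put $v=\int D_{h+1}\,d\mu_h$. Because $D_{h+1}\ge0$,
$$0\le(\phi_h^i)^\top v\le u_h(s_h^i,a_h^i)\|v\|_{\Omega_h}.$$
Together with $\|v\|\le\|v\|_{\Omega_h}$, this gives
$$\|v\|_{\Omega_h}^2=\|v\|^2+\sum_{i\in\mathcal O_k}\big((\phi_h^i)^\top v\big)^2\le\|v\|_{\Omega_h}\Big(\|v\|+\sum_{i\in\mathcal O_k}u_h(s_h^i,a_h^i)\,(\phi_h^i)^\top v\Big).$$
By the induction hypothesis and Lemma A.2, $D_{h+1}\le\mathbf 1_{F_{h+1}}Z_{h+1}^i$ for each $i\in\mathcal O_k$. Hence $\|v\|_{\Omega_h}\le H\sqrt d+Y_h\le\beta$.

It follows that $\mathbb P_hD_{h+1}=\phi^\top v\le\beta u_h$ everywhere, and (8) proves the claim at step $h$. In particular, $D_1(s_1^k)>0$ requires $s_1^k\in F_1$, which has probability at most $q$. ∎

## B Proofs of the Lower Bounds

It suffices to treat $H=2$. For larger $H$, prepend steps in which every action has reward zero and leads to the initial state. The last two steps of the algorithm are unaffected.

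Let $\ell=2\lceil C_0\ln K\rceil$, where $C_0$ is a large absolute constant. The constant $C$ is chosen after $C_0$. The hypotheses of Theorem 2 imply $M\le\ell$.

Say that an action has *scale* $\alpha$ if its feature is $\alpha$ times a basis vector reserved for it. Suppose it has $n$ observations with average target $\bar y$, where $\bar y$ is arbitrary if $n=0$. Lines 1–3 give
$$\widetilde Q=\bar y\,(1-\sigma^2/\alpha^2)+\nu\sigma G,\qquad\sigma=(n+\alpha^{-2})^{-1/2}.\tag{9}$$
Here $G$ is the maximum of the $M$ standard Gaussians in that coordinate.

*Proof of Theorem 2.* Until Step 5, assume $\nu\ge2\sqrt\ell$.

**Step 1: the instance.** Set
$$\Delta=2^{-M-4},\qquad J=192\ell^2,\qquad p=256\ell^3,\qquad\zeta=\tfrac14\ell^{-3/2},$$
$$t_0=J\ell,\qquad t_1=\lceil(2\nu\ell/\Delta)^2\rceil,\qquad\epsilon=1/(5\sqrt{pt_0}).$$
Then $t_0\le t_1\le\tau$. The states are the initial state $s_0$, a state $s_{\rm safe}$, and the points $\omega\in\mathbb R^p\setminus\{0\}$.

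| State | Actions | Feature | Reward | Next state |
|---|---|---|---|---|
| $s_0$ | one *risky* action | scale $1$ | $0$ | $\omega\sim\mathcal N(0,I_p)$ |
| $s_0$ | $J$ *safe* actions | scale $\ell^{-1/2}$ | $0$ | $s_{\rm safe}$ |
| $s_{\rm safe}$ | $\ell$ *exits* | scale $1$ | $1-\Delta$ | $s_{\rm safe}$ |
| $\omega$ | $\ell$ *decoys* | scale $1$ | $0$ | $s_{\rm safe}$ |
| $\omega$ | one *hidden* action | $\epsilon(\zeta,\omega/\lVert\omega\rVert)$ | $1$ | $s_{\rm safe}$ |

The $j$th decoy uses the same coordinate at every $\omega$. The hidden feature occupies a separate block of $1+p$ coordinates. Repeat actions as needed to make the action sets equal in size.

To check Definition 1, let $v$ have entry $1/\alpha$ at each coordinate of scale $\alpha$, entry $1/(\epsilon\zeta)$ at the first hidden coordinate, and zeros elsewhere. Let the $j$th components of $\theta_h$ and $\mu_h$ be $v_j$ times the corresponding reward and next-state distribution. Since $\|v\|^2=O(\ell^9)$, the norm conditions hold after padding to dimension $d$. The optimal value is $1$.

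**Step 2: the good event.** Draw the successors $\omega_1,\omega_2,\dots$ of the risky action in advance. Write $(g_0^{k,m},\gamma^{k,m})\in\mathbb R\times\mathbb R^p$ for the hidden block of $g_2^{k,m}$, and put
$$F^k=\{\omega:\ \zeta g_0^{k,m}+\langle\omega,\gamma^{k,m}\rangle/\|\omega\|\le0\ \text{ for all }m\}.$$
Call an action *lucky* in episode $k$ if the first of its $M$ Gaussians is at least $2$. Consider the following events.

- **(E1)** All Gaussians in coordinates that have a scale, and all $g_0^{k,m}$, have absolute value at most $\sqrt\ell/3$.
- **(E2)** In every episode, the less-observed half of the safe actions contains a lucky action. The same holds for the exits and for the decoys.
- **(E3)** For every $t\in[t_0,K]$ and $j\in[\ell]$, at least $t/(4\ell)$ of the first $t$ episodes have both of these properties: the risky action's first Gaussian exceeds $1/3$, and decoy $j$ has the largest $G$ among the decoys.
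- **(E4)** For every $k\le K$ and $n\in[t_1/4,K]$, at least $4\Delta n$ of $\omega_1,\dots,\omega_n$ lie in $F^k$.

Each event imposes $\mathrm{poly}(K,\ell)$ conditions, and each condition fails with probability $e^{-\Omega(\ell)}$:

- For (E1), this is the Gaussian tail bound.
- For (E2), the less-observed half is determined by the past and has at least $\ell/2$ members.
- For (E3), the episodes qualify independently with probability above $1/(3\ell)$. Apply a Chernoff bound.
- For (E4), Lemma B.1 shows that $F^k$ has Gaussian measure at least $8\Delta$, except with probability $e^{-\Omega(\ell)}$. The $\omega_i$ are independent of $F^k$, so a Chernoff bound adds at most $e^{-\Delta n}\le e^{-\ell}$.

For large $C_0$, all four events hold with probability at least $1-1/K$. Assume that they do.

**Step 3: the safe route always looks good.** Episode $k$ sees the first $t=(k-1-\tau)^+$ episodes. For lucky actions we use only $G\ge1$, and for all actions only $G\le\sqrt\ell$.

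By (9), a lucky exit has value at least $1-\Delta-\sigma^2+\nu\sigma\ge1-\Delta$. Thus $\widetilde V_2^k(s_{\rm safe})\in[1-\Delta,1]$.

A lucky safe action has $\sigma\sqrt\ell\le1$, so its value is at least
$$1-\Delta-\sigma\sqrt\ell+\nu\sigma\ge1-\Delta+\nu\sigma/2.$$
By (E2), one such action has at most $2t/J$ observations. For $t\ge t_0$, it has $\sigma^{-2}\le3t/J$. Therefore
$$\max_{\rm safe}\widetilde Q_1^k\ge1-\Delta+4\nu\ell/\sqrt t\qquad\text{for }t\ge t_0.\tag{10}$$

**Step 4: the hidden action is never played.** We use induction on $k$. If the hidden action has not been played, then on its block $\Omega_2^k$ is the identity and $\widehat w_2^k$ is zero. Its value at $\omega$ is
$$\nu\epsilon\max_m\big(\zeta g_0^{k,m}+\langle\omega,\gamma^{k,m}\rangle/\|\omega\|\big).\tag{11}$$
We include in the good event the bound $\|\gamma^{k,m}\|\le\frac32\sqrt p$ for all $k,m$, which fails with probability at most $KMe^{-p/8}$ by Lemma D.3.

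*Case $t<t_0$.* A lucky decoy has value at least $\nu/\sqrt{t_0}$. At every $\omega$, (11) is at most $2\nu\epsilon\sqrt p=\frac25\nu/\sqrt{t_0}$. So the policy selects a decoy at every $\omega$.

In particular, consider the first $\tau$ episodes, which have no data. By (E1), each safe action has value at most $\nu/3$. Hence an episode counted in (E3) plays the risky action followed by decoy $j$. Among the first $t'$ episodes, for any $t'\in[t_0,t_1]$, the risky action is therefore played at least $t'/4$ times and each decoy at least $t'/(4\ell)$ times.

*Case $t_0\le t<t_1$.* All targets at the first step are at most $1$. By (9), the risky action has value less than $1+2\nu\ell/\sqrt t$. Since $t<t_1$, we have $\Delta<2\nu\ell/\sqrt t$. By (10), a safe action is selected.

*Case $t\ge t_1$.* Every decoy has value at most $2\nu\ell/\sqrt{t_1}\le\Delta\le1/2$. On $F^k$, the value (11) is nonpositive. Thus $\widetilde V_2^k\le1/2$ on $F^k$, while truncation gives $\widetilde V_2^k\le1$ elsewhere.

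By (E4), the average target of the risky action is at most $1-2\Delta$. Its noise term is at most $2\nu\sqrt{\ell/t_1}\le\Delta$. Its value is therefore at most $1-\Delta$, and by (10) a safe action is selected.

This completes the induction. Every executed policy has value $0$ or $1-\Delta$, so $R(T)\ge\Delta K=K2^{-M}/16$.

**Step 5: small noise.** Suppose $\nu<2\sqrt\ell$. Let the first step lead to a single state. Give that state $\ell$ actions of scale $1$ and reward $1/2$, and one action of scale $1/(2\ell)$ and reward $1$. This is a linear MDP as in Step 1. Assume the analogues of (E1) and (E2).

While unplayed, the last action has value at most $\nu/(6\sqrt\ell)<\min\{\nu,1/2\}$. A lucky action among the others has value at least $\frac12(1-\sigma^2)+\nu\sigma$. By concavity in $\sigma\in[0,1]$, this is at least $\min\{\nu,1/2\}$. So the last action is never played, and $R(T)=K/2$. ∎

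**Lemma B.1.** *Except with probability $e^{-\Omega(\ell)}$, the set $F^k$ has $\mathcal N(0,I_p)$-measure at least $2^{-M-1}$.*

*Proof.* Put $a=1/(8\ell)$. By Lemma D.3 and $M\le\ell$, we may assume that the matrix with columns $\gamma^{k,m}/\sqrt p$ has all singular values in $[1-a,1+a]$. We may also assume that all $|g_0^{k,m}|\le\sqrt\ell/3$.

For $\omega\sim\mathcal N(0,I_p)$, let $X_m=\langle\omega,\gamma^{k,m}\rangle/\sqrt p$. The vector $X$ is centered Gaussian, with covariance eigenvalues in $[(1-a)^2,(1+a)^2]$. Its density is at least $\big(\frac{1-a}{1+a}\big)^M\ge\frac34$ times that of $\mathcal N(0,(1-a)^2I_M)$. Hence
$$\Pr\Big(X_m\le-\frac1{6\ell}\text{ for all }m\Big)\ge\frac34\cdot2^{-M}\Big(1-\frac1{4\ell}\Big)^M\ge\frac9{16}\,2^{-M}.$$
If this event holds and $\|\omega\|\le2\sqrt p$, then for every $m$,
$$\langle\omega,\gamma^{k,m}\rangle/\|\omega\|\le-\frac1{12\ell}=-\zeta\sqrt\ell/3,$$
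so $\omega\in F^k$. Finally, $\Pr(\|\omega\|>2\sqrt p)\le e^{-p/2}\le2^{-M}/16$. ∎

*Proof of Corollary 2.* Let $\Lambda=K^{1/3}2^{-M}\ge1$.

If $\nu\le\Lambda$, then $(1+\nu^2)4^M\le2K^{2/3}$. Theorem 2 with $\tau=\lceil2CK^{2/3}\ln^2K\rceil$ gives $R(T)\ge\Lambda K^{2/3}/16$, as required.

If $\nu>\Lambda$, take $\tau=0$ and $\Delta=\Lambda/\sqrt K$. As in Step 5, use a single state at the last step. Give it $J$ actions with reward $1-\Delta$ and one with reward $1$, all of scale $1$. Assume (E1) and (E2).

Some lucky suboptimal action has $G\ge2$ and $\sigma\ge\sqrt{J/(3K)}$, so its value is at least $1-\Delta+8\nu\ell/\sqrt K$. Once the optimal action has $K/2$ observations, its value is at most $1+\nu\sqrt{2\ell/K}$. This is smaller, because $\Delta\le\nu/\sqrt K$. Hence $R(T)\ge\Delta\lfloor K/2\rfloor\ge\Lambda\sqrt K/3$. ∎

*Proof of Corollary 3.* Here $\nu=K^{o(1)}$ and $\mathcal R=K^{\max\{y,1/2\}+o(1)}$. The upper bounds follow from Theorem 1, whose failure event contributes at most $H$ to the expectation. When $2x<y$, Theorem 2 gives the lower bound $\Omega(K^{1-x})$.

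The remaining lower bounds hold for every algorithm. Let two actions reach a rewarding state with probabilities $\frac12\pm\varepsilon$, in unknown order. With $\varepsilon\asymp K^{-1/2}$, this is a two-armed Bernoulli bandit with minimax regret $\Omega(\sqrt K)$ [16, Chapter 15]. With $\varepsilon=1/2$, one of the two orders costs at least $\tau/2$ in expectation before any feedback arrives. ∎

## C Regret Analysis for Delayed-LPSVI

*Proof of Theorem 3.* Drop the indices and put $A=I-2\eta\Omega$. Then $\frac12I\preceq A\preceq(1-\frac1{2\kappa})I$, so $\|A^N\|\le1/(2H\sqrt K)$. Unrolling the recursion, as in [15], shows that $w_N$ has the law of
$$\widehat w-A^N\widehat w+\nu B\,\Omega^{-1/2}g,\qquad B^2=4(I-A^{2N})(I+A)^{-1},\qquad g\sim\mathcal N(0,I_d).$$
The matrix $B$ is a function of $\Omega$, and $I\preceq B\preceq2I$. The targets lie in $[0,H]$, so $\|\widehat w\|_\Omega\le H\sqrt K$ and $\|A^N\widehat w\|_\Omega\le1$.

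**Upper bounds.** Set $\xi=\nu B\Omega^{-1/2}g$, and use the mean $(I-A^N)\widehat w$ in place of $\widehat w$. This mean has norm at most $HK$. It satisfies Lemma A.1 with $\beta$ in place of $\beta-1$, which is all that the later proofs use. On $\mathcal N_k$, we still have $\|\xi\|_\Omega\le6\nu\sqrt{d\iota}$. The standard deviation of $\phi^\top\xi$ is at least $\nu\|\phi\|_{\Omega^{-1}}$, so $\Pr(s\in F_h)\le q$ still holds. Appendix A therefore applies.

**Lower bound.** Since $\nu\ge\sqrt d\ge2\sqrt\ell$, we use Steps 1–4 of the proof of Theorem 2, with (E1)–(E4) imposed on the vectors $g$. All matrices there are diagonal.

Equation (9) holds with $G$ replaced by $bG+e/\nu$, where $b\in[1,2]$ and $|e|\le1$. This quantity is at most $\sqrt\ell$, and at least $1$ for lucky actions. The hidden value (11) is multiplied by a scalar in $[1,2]$. That preserves its sign and keeps it below $\nu/\sqrt{t_0}$. In episodes with no data, all values are multiplied by one common positive scalar. Every comparison in Steps 3 and 4 remains valid. ∎

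## D Auxiliary Lemmas

**Lemma D.1 ([1, Theorem 1 and Lemma 11]).** *Let $\|\phi_i\|\le1$ and $\Sigma_n=I+\sum_{i\le n}\phi_i\phi_i^\top$. Then $\sum_{i\le K}\|\phi_i\|^2_{\Sigma_{i-1}^{-1}}\le2d\ln(1+K)$. If the $\phi_i$ are predictable and the $\varepsilon_i$ are martingale differences bounded by $H$, then with probability at least $1-\delta'$,*
$$\Big\|\sum_{i\le K}\phi_i\varepsilon_i\Big\|^2_{\Sigma_K^{-1}}\le H^2\big(d\ln(1+K)+2\ln(1/\delta')\big).$$

**Lemma D.2.** *Let $X_k\in[0,b]$ be $\mathcal G_{k+1}$-measurable for a filtration $(\mathcal G_k)$, and put $\bar X_k=\mathbb E[X_k|\mathcal G_k]$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-\iota}$:*
$$\sum_{k\le n}X_k\le2\sum_{k\le n}\bar X_k+2b\iota,\qquad\sum_{k\le n}\bar X_k\le2\sum_{k\le n}X_k+2b\iota.$$

*Proof.* Rescale so that $b=1$. On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Thus $\exp\sum_{k\le n}(X_k-2\bar X_k)$ and $\exp\sum_{k\le n}(\bar X_k/2-X_k)$ are supermartingales. Apply Ville's inequality. ∎

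**Lemma D.3 ([9, Theorem II.13]).** *Let $G$ be a $p\times M$ matrix of independent standard Gaussians, with $M\le p$. For $t\ge0$, each of the events*
$$s_{\max}(G)>\sqrt p+\sqrt M+t,\qquad s_{\min}(G)<\sqrt p-\sqrt M-t$$
*has probability at most $e^{-t^2/2}$. For a standard Gaussian vector $g\in\mathbb R^p$, Gaussian concentration gives $\Pr(\|g\|>\sqrt p+t)\le e^{-t^2/2}$.*
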